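# Causal Network Meta-Analysis Without Breaking Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Network meta-analysis is divided between two approaches. Arm-level averages estimate a causal effect in an explicit population, but they are biased when the treatments that a trial compares depend on the risk of its patients. Contrast-based models allow this dependence, but they require transitivity on a scale chosen in advance.

We show that on a connected network the analyst does not have to choose. A single assumption, rank similarity, contains both the nonparametric arm-based model and the common-variance contrast-based model for every link function. Under this assumption we characterize when the causal effects are identified. We then construct an estimator from arm-level counts by sorting the arms of each treatment and repeatedly removing cycles from the network. It uses no link function, covariate or smoothing parameter, and it is consistent under both models.

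We prove a finite-sample error bound for arbitrary networks. It is optimal up to logarithms on well-connected ones, even when almost no comparison is replicated. On a fixed network, the estimator is asymptotically normal, can be bootstrapped, and is minimax up to a factor that does not grow with the network. The lower bound already holds in the logistic contrast-based model, so validity under both models and on all scales costs at most a constant factor in worst-case risk.

## 1 Introduction

**Motivations.** Boughdiri, Andrade, Berenfeld and Josse (2026) give network meta-analysis (NMA) a causal estimand: the risk under each treatment in the average population of the trials. They identify it by averaging the arms that received each treatment. The treatment network plays no part in this formula.

Their argument requires the choice of treatments in a trial to be unrelated to its patients and its center. They single this out as the assumption whose failure must be studied. It is also the point on which the arm-based and contrast-based schools have long disagreed (Hong et al., 2016; Dias and Ades, 2016; White et al., 2019). If a drug tends to be tested in sicker patients, arm averages report harm even when no treatment has any effect in any trial. Contrast-based models avoid this error. In exchange they assume that effects are additive on a known scale, and their pooled contrasts need not be the causal contrasts in the target population (Berenfeld et al., 2025).

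We ask whether one procedure can estimate the causal effect whichever school is right, and what this protection costs.

**Contributions and organization of the paper.** Section 2 recalls the two models. Section 3 places both in one nonparametric model, characterizes identification in it (Theorem 1), and constructs a consistent estimator (Theorem 2). The estimator is a convex combination of the observed arms, with weights determined by the network.

Section 4 contains the main quantitative results. Theorem 3 is a finite-sample bound that requires many trials per treatment, but not per comparison. Theorem 4 gives asymptotic normality and confidence intervals. Theorem 5 determines the minimax risk up to constants, in terms of the energy of an electrical flow. It also shows that confidence intervals valid under the contrast-based model must pay for a poorly connected network, even when the arm-based assumption is true. Proofs are in Appendix A.

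**Related works.** Schnitzer et al. (2016) adjust causal NMA for measured study-level confounders. Dahabreh et al. (2020) and Q. Shi et al. (2026) transport effects using individual data and covariate summaries, respectively. Zou and Ding (2026) allow bounded study biases on a given effect scale. We use outcome counts only, with unmeasured confounding and an unknown scale. We know of no earlier NMA estimator with guarantees under both models in this setting.

The term rank similarity comes from Chernozhukov and Hansen (2005). Identification by matching quantiles is the idea of the changes-in-changes model of Athey and Imbens (2006), with our designs as their groups and our treatments as their periods. It also underlies chained equipercentile equating (Kolen and Brennan, 2014). These methods estimate a distribution within each group, which in NMA would take many trials of each comparison. Published networks often contain a single trial of a comparison (X. Shi et al., 2026). Our estimator never forms these distributions.

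Stacks and cycle popping were developed for other purposes by Diaconis and Fulton (1991) and Wilson (1996). Electrical networks describe linear NMA (Rücker, 2012; Davies et al., 2022) and additive two-way models (Jochmans and Weidner, 2019; Chen, Xi and Yu, 2024). Arkhangelsky and Imbens (2022) combine design and outcome assumptions in additive panel models. The proof of Theorem 3 uses De Giorgi's iteration over level sets; Yang and Ma (2026) use a similar iteration for the parametric Bradley–Terry model.

## 2 Reminders on arm-based and contrast-based network meta-analysis

### 2.1 Setting

**Hierarchical model.** Let $\mathcal A$ be a set of $N$ treatments. As in Boughdiri et al. (2026), studies $k\in[K]$ are drawn independently from a law $\Pi$. Study $k$ has a covariate distribution $P_k$ and a response function $\mu_k$. Its *design* $S_k\subset\mathcal A$ is the set of treatments to which it randomizes patients, with $2\le|S_k|\le s$. Its risks
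$$\psi_k^a=\mathbb E_{P_k}[\mu_k(a,X)]\in[0,1]$$
are defined for all $a\in\mathcal A$.

Write $p_S=\mathbb P(S_k=S)$ and $p^a=\mathbb P(a\in S_k)$. We consider only designs with $p_S>0$. A family of designs *connects* $\mathcal A$ if, for every split of $\mathcal A$ into two nonempty parts, one of its members meets both. The network is connected if the family of all designs connects $\mathcal A$.

**The targeted estimand.** We estimate $\psi^{*a}=\mathbb E[\psi_k^a]$ and contrasts $\Phi(\psi^{*a},\psi^{*b})$. Thus $\psi^{*a}$ is the risk under $a$ of a patient drawn from a random study and treated at that study's center. When $P_k$ and $\mu_k$ are independent, it equals the estimand $\mathbb E_{P^\star}[\mu^\star(a,X)]$ of Boughdiri et al. We do not otherwise need that independence.

**Data.** We observe $S_k$ and the event proportions $Y_k^a$ for $a\in S_k$. Given $(S_k,\psi_k)$, the counts $mY_k^a$ are independent $\mathrm{Bin}(m,\psi_k^a)$ variables. We define them in the same way for unobserved arms. An arm with more than $m$ patients is reduced to this form by a hypergeometric draw from its published counts. We write $m=\infty$ for the case $Y_k^a=\psi_k^a$.

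### 2.2 The two models

**Arm-based (AB).** Arms are missing completely at random:
$$S_k\ \text{is independent of}\ \psi_k.\tag{AB}$$
The law of $\psi_k$ is unrestricted.

**Contrast-based (CB).** For a strictly increasing link $h$,
$$h(\psi_k^a)=\alpha_k+d^a+\eta_k^a,\tag{CB}$$
where the $\eta_k^a$ are i.i.d. and independent of $(\alpha_k,S_k)$. The baseline $\alpha_k$ may depend on the design in any way. The fixed-effects model has $\eta=0$, and the usual random-effects model has Gaussian $\eta$.

*Remark 1.* Boughdiri et al. state independence for each indicator $\mathbf 1\{a\in S_k\}$ separately. Condition (AB) is the joint version, which holds in their simulations. The two versions agree when the indicator vectors of the designs are linearly independent, as in a tree. Model (CB) is the one in their Section 2.2. It excludes random effects whose law depends on the treatment.

**Causal limitations.** Suppose the designs $\{a,c\}$ and $\{b,c\}$ are equally likely, and all treatments have the same risk within each study. Let that risk be $0.2$ or $0.6$, with probabilities $(3/4,1/4)$ in the first design and $(1/4,3/4)$ in the second. Then (CB) holds and $\psi^{*a}=\psi^{*b}=0.4$, but the arm averages tend to $0.3$ and $0.5$.

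Conversely, let (AB) hold, with $(\psi_k^a,\psi_k^b)$ equal to $(0.04,0.01)$ or $(0.4,0.8)$ with equal probabilities. Averaging log risk ratios gives a risk ratio of $\sqrt2$, whereas the causal risk ratio is $0.22/0.405<1$.

## 3 Causal network meta-analysis under rank similarity

### 3.1 An assumption common to both models

For a variable $X$ with distribution function $F$ and an independent uniform variable $\xi$, define the *rank* of $X$ as
$$F(X-)+\xi\{F(X)-F(X-)\}.$$
The rank is uniform on $[0,1]$, and applying the quantile function $F^{-1}$ to it returns $X$ almost surely (Rüschendorf, 2009). Let $F_a$ be the distribution function of $\psi_k^a$ over all studies. Let $V_k^a$ be the rank of $\psi_k^a$, computed with independent tie-breakers $\xi_k^a$.

**Assumption 1 (Rank similarity).** The law of $(S_k,V_k^a)$ does not depend on $a\in\mathcal A$.

A design may favor high-risk studies, provided it does so in the same way whichever treatment is used to rank them. An individual study can have very different ranks under different treatments. We write
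$$H_S(v)=\mathbb P(S_k=S,\ V_k^a\le v)=\int_0^v\pi_S(t)\,dt,\qquad\sum_S\pi_S=1 .$$

**Assumption 2 (Connectivity at every risk level).** For all $0\le v<v'\le1$, the designs with $H_S(v')>H_S(v)$ connect $\mathcal A$.

**Proposition 1.** *Assumption 1 holds under (AB), and under (CB) for every link. More generally, it holds if $\psi_k^a=g_a(U_k^a)$, where each $g_a$ is strictly increasing and the law of $(S_k,U_k^a)$ does not depend on $a$. On a connected network, Assumption 2 holds under (AB), and under (CB) with nondegenerate Gaussian random effects.*

Indeed, (AB) gives $H_S(v)=p_Sv$. A strictly increasing map preserves ranks, which proves the general statement. Model (CB) is the case $U_k^a=\alpha_k+\eta_k^a$ and $g_a(u)=h^{-1}(u+d^a)$. With Gaussian random effects, $U_k^a$ has a positive density given each design, so every $H_S$ is strictly increasing.

### 3.2 Identification

Call two laws *observationally equivalent* if they give the same distribution to $(S_k,(\psi_k^a)_{a\in S_k})$.

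**Theorem 1.** *Let $\Pi$ satisfy Assumption 1.*

*(i) If Assumption 2 holds, every observationally equivalent law satisfying Assumption 1 has the same $F_a$, and hence the same $\psi^{*a}$, for all $a$.*

*(ii) If Assumption 2 fails and all $F_a$ are continuous, some observationally equivalent law satisfying Assumption 1 has a different vector $\boldsymbol\psi^*$.*

**Link with transitivity.** Suppose all $F_a$ and $H_S$ are continuous and strictly increasing. Within any design containing $a$ and $b$, the quantile–quantile map from arm $a$ to arm $b$ is then $F_b^{-1}\circ F_a$. These maps compose to the identity around every loop, which is a testable restriction. Model (CB) makes them translations on the scale $h$. Model (AB) leaves them unrestricted but fixes $\pi_S=p_S$. Both models therefore imply the same scale-free form of transitivity.

### 3.3 Estimation by cycle popping

Let $M$ be a common multiple of the design sizes. For each study $k$ and each ordered pair $b\ne c$ in $S_k$, create $M/|S_k|$ cards $b\to c$ bearing the value $Y_k^b$. Share a mass $1/K$ equally among the cards of the study. With two-arm trials we take $M=2$, so each arm is one card pointing to its comparator.

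> **Algorithm.** For each treatment $b$, stack the cards leaving $b$ in lexicographic order of $(Y_k^b,\xi_k^b)$, lowest on top. For $j=1,2,\dots$, while cards remain:
>
> 1. For every treatment $a$, let $y_j^a$ be the value on top of its stack, or its last value if the stack is empty.
> 2. Remove any directed cycle formed by top cards, and let $\omega_j$ be its mass.
>
> Return $\hat\psi^a=\sum_j\omega_jy_j^a$ and $\hat\theta^{ab}=\Phi(\hat\psi^a,\hat\psi^b)$.

A treatment that is never observed is given the value $0$.

Each treatment has as many incoming as outgoing cards, and removing a cycle preserves this property. A top card therefore always points to a nonempty stack, so a cycle exists. All results below hold for any choice of cycles.

The algorithm turns the incomplete trials into complete synthetic trials $y_j$. It averages them with weights that are positive, sum to one and are the same for all treatments. For $N=2$ it returns the arm averages of Boughdiri et al.

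As an illustration, take four studies with results $(a{:}\,0.1,\ b{:}\,0.3)$, $(b{:}\,0.2,\ c{:}\,0.4)$, $(a{:}\,0.2,\ c{:}\,0.3)$ and $(a{:}\,0.5,\ b{:}\,0.6)$.

| Step | Cycle removed | $(y_j^a,y_j^b,y_j^c)$ | $\omega_j$ |
|---|---|---|---|
| 1 | $a\to b\to c\to a$ | $(0.1,0.2,0.3)$ | $3/8$ |
| 2 | $a\to c\to b\to a$ | $(0.2,0.3,0.4)$ | $3/8$ |
| 3 | $a\to b\to a$ | $(0.5,0.6,0.4)$ | $2/8$ |

**Theorem 2.** *Under Assumptions 1 and 2, $\hat{\boldsymbol\psi}\to\boldsymbol\psi^*$ in probability as $K,m\to\infty$, at any relative speed. Under (AB), $m$ may stay fixed.*

By Proposition 1, the same estimator is consistent on any connected network under (AB) and under every Gaussian random-effects model (CB), whatever the link and the baselines.

## 4 Precision and optimality

Rates require a quantitative version of Assumption 2.

**Assumption 3 (Design positivity).** The network is connected, and $p_S/\Gamma\le\pi_S\le\Gamma p_S$ for all $S$ and some $\Gamma\ge1$.

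Model (AB) has $\Gamma=1$. To account for finite arms, let $W_k^b$ be the rank of $Y_k^b$, and set
$$H_S^b(v)=\mathbb P(S_k=S,\ W_k^b\le v),\qquad\Delta=\max_{S}\max_{b\in S}\frac{\|H_S^b-H_S\|_\infty}{p_S}.$$

**Proposition 2.** *Under Assumption 1:*

*(i) $\Delta=0$ if $m=\infty$, and for every $m$ under (AB).*

*(ii) As $m\to\infty$, $(S_k,W_k)$ converges in law to $(S_k,V_k)$, and $\Delta\to0$.*

*(iii) If Assumption 3 holds and each $\psi_k^a$ has, given each design, a $\Lambda$-Lipschitz density on $[0,1]$, then $\Delta\le(1+\Gamma)\Lambda/(4m)$.*

Let $u_S=\mathbf 1_S/|S|$, and let $J_S=\operatorname{diag}(\mathbf 1_S)-\mathbf 1_Su_S^\top$ be the projection onto contrasts within $S$. The Laplacian of the network is $L=\sum_Sp_SJ_S$, so that
$$x^\top Lx=\sum_S\frac{p_S}{|S|}\sum_{\{b,c\}\subset S}(x_b-x_c)^2 .$$

### 4.1 Networks of any size

Let $K_{\min}=K\min_ap^a$ be the expected number of studies of the rarest treatment. The *spectral gap* $\gamma\in(0,1]$ is the largest number such that
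$$x^\top Lx\ge\gamma\min_{r\in\mathbb R}\sum_ap^a(x_a-r)^2\qquad\text{for all }x.$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $K\ge3$ and $K_{\min}\ge1$. With probability at least $1-1/K$,*
$$\max_a|\hat\psi^a-\psi^{*a}|\le\frac{C\,\Gamma\log K}{\sqrt\gamma}\left(\sqrt{\frac{\log K}{K_{\min}}}+\Delta\right),$$
*where $C$ depends only on $s$.*

The theorem assumes no smoothness, and the risks within a study may be arbitrarily dependent. The rate $K_{\min}^{-1/2}$ cannot be improved even under (AB), because that model includes estimating a Bernoulli mean from about $K_{\min}$ observations.

If one treatment appears in every study, then $\gamma\ge1/s$. If each study compares a uniformly random pair, then $\gamma\ge1/2$ and $K_{\min}=2K/N$. In the latter case, with $\Gamma$ fixed and $\Delta=0$, all $N$ effects are estimated consistently from $K=N\log^4N$ studies. Only a vanishing fraction of these studies share their comparison with another study.

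*Remark 2 (Sensitivity and the null).* The proof uses Assumption 1 only through $\Delta$. The bound holds for any $\Pi$ and any reference functions $H_S=\int_0^\cdot\pi_S$ with $\sum_S\pi_S=1$ that satisfy Assumption 3. It therefore also bounds the effect of departures from rank similarity. If all treatments have the same risk within each study, then $H_S^b$ does not depend on $b$, and it inherits Assumption 3 by conditioning. Taking it as the reference gives $\Delta=0$ for every $m$.

### 4.2 Asymptotic normality

We now fix the network. Let $e_a$ be the $a$-th coordinate vector and $L(t)=\sum_S\pi_S(t)J_S$. Writing $^+$ for the pseudoinverse, define
$$\varphi^a(t)=L(t)^+\Big(e_a-\sum_S\pi_S(t)u_S\Big),\qquad\lambda_S^a(t)=u_S+J_S\varphi^a(t).$$
The vector $\lambda_S^a(t)$ is supported on $S$. Since the kernel of $L(t)$ consists of the constants,
$$\langle\lambda_S^a(t),\mathbf 1\rangle=1,\qquad\sum_S\pi_S(t)\lambda_S^a(t)=e_a.\tag{1}$$
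Denote its entries by $\lambda_S^{ab}(t)$, and set
$$\chi_k^a=\int_0^1\sum_{b\in S_k}\lambda_{S_k}^{ab}(F_a(y))\,\big[F_a(y)-\mathbf 1\{V_k^b\le F_a(y)\}\big]\,dy.$$

**Theorem 4.** *Suppose Assumptions 1 and 3 hold and the $\pi_S$ are continuous on $[0,1]$. If $K,m\to\infty$ with $\sqrt K\Delta\to0$, then*
$$\sqrt K(\hat{\boldsymbol\psi}-\boldsymbol\psi^*)\to\mathcal N\big(0,\operatorname{Cov}(\boldsymbol\chi_k)\big).$$
*The bootstrap that resamples studies, together with their tie-breakers, consistently estimates this limit law.*

Intervals for differentiable contrasts follow by the delta method. The condition on $\Delta$ is automatic under (AB). In the setting of Proposition 2(iii), it holds when $m/\sqrt K\to\infty$.

**Link with the classical estimators.** Under (AB), the vectors $\lambda_S^a$ do not depend on $t$, and
$$\chi_k^a=\sum_{b\in S_k}\lambda_{S_k}^{ab}\{F_a^{-1}(V_k^b)-\psi^{*a}\}.$$
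If every study contains every treatment, this is $\psi_k^a-\psi^{*a}$, the influence function of the arm average. If instead the $F_a$ are translates of each other, then
$$\chi_k^a-\chi_k^b=\langle J_{S_k}L^+(e_a-e_b),\ \psi_k-\boldsymbol\psi^*\rangle .$$
This is the influence function of the least-squares contrast-based estimator of the risk difference.

### 4.3 The price of respecting randomization

Define
$$\rho_a=\min\Big\{\sum_Sp_S|\lambda_S|^2:\ \lambda_S\in\mathbb R^S,\ \ \langle\lambda_S,\mathbf 1\rangle=1\ \text{for all }S,\ \ \sum_Sp_S\lambda_S=e_a\Big\}.\tag{2}$$
This is the energy of the electrical flow that leaves treatment $a$ and delivers $p_S$ to each design $S$. The first constraint makes a shift in the baseline of any design count equally for all treatments. Without it, the minimizer is the arm average and the minimum is $1/p^a$. We have
$$\frac1{p^a}\le\rho_a\le\frac2{\gamma p^a},\qquad\rho_a+\rho_b\ge\tfrac12(e_a-e_b)^\top L^+(e_a-e_b).\tag{3}$$
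The last quadratic form is the effective resistance between $a$ and $b$.

Fix a connected design law $(p_S)$, $\Gamma>1$ and $\Lambda>0$. Let $\mathcal M$ be the class of laws with this design law that satisfy Assumptions 1 and 3 and have $\Lambda$-Lipschitz $\pi_S$. Let $\mathcal M_{\rm CB}\subset\mathcal M$ consist of those that satisfy (CB) with the logit link and standard normal random effects.

**Theorem 5.** *Let $m=\infty$, $a\ne b$, $\theta=\psi^{*a}-\psi^{*b}$ and $\hat\theta=\hat\psi^a-\hat\psi^b$. There is a universal $c_0>0$ such that:*

*(i) The estimator satisfies*
$$\limsup_{K\to\infty}K\sup_{\mathcal M}\mathbb E(\hat\theta-\theta)^2\le\tfrac12s\,\Gamma^4(\rho_a+\rho_b).$$

*(ii) With the infimum taken over all estimators,*
$$\liminf_{K\to\infty}K\inf_{\tilde\theta}\sup_{\mathcal M_{\rm CB}}\mathbb E(\tilde\theta-\theta)^2\ge c_0(\rho_a+\rho_b).$$

*(iii) There is $\Pi_0\in\mathcal M_{\rm CB}$ satisfying (AB) such that any intervals $\mathcal I_K$ with coverage at least $95\%$ on $\mathcal M_{\rm CB}$ obey*
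$$\liminf_{K\to\infty}\sqrt K\,\mathbb E_{\Pi_0}|\mathcal I_K|\ge c_0\sqrt{\rho_a+\rho_b}.$$

Knowing the link and the law of the random effects thus improves the worst-case risk by at most a factor depending on $s$ and $\Gamma$.

Under (AB), the arm averages have worst-case variance of order $(1/p^a+1/p^b)/K$. By (3), protection against informative designs costs only a constant factor when $\gamma$ is bounded below. It can cost much more on a poorly connected network. For the two ends of a chain of equally frequent two-arm designs, $1/p^a+1/p^b=2(N-1)$, while $\rho_a+\rho_b\ge(N-1)^2$. Part (iii) shows that a preliminary test of (AB) cannot remove this cost from a valid interval.

## 5 Conclusion

The arm-based and contrast-based models are two restrictions of one identified model, and a single weighted average of arms estimates the causal effect under both. The network can be ignored when arms are missing completely at random. Once designs may depend on risk, it determines both identification and the attainable precision.

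The results have limits. Rank similarity can fail if treatments are chosen for their anticipated benefit in a particular study. Disconnected networks still require a condition such as (AB). Reducing the arms to a common size discards information when sizes are very unequal. Finally, our guarantees are informative only when each treatment has many studies, and we have not evaluated the estimator numerically. Its behavior on the small networks common in practice remains to be studied.

## Appendix A: Proofs

Write $\operatorname{osc}x=\max_bx_b-\min_bx_b$ and $\|x\|_L^2=x^\top Lx$. For $x\in[0,1]^{\mathcal A}$, let
$$Q(x)=\sum_S\big\langle J_Sx,(H_S(x_b))_b\big\rangle=\sum_S\frac1{|S|}\sum_{\{b,c\}\subset S}(x_b-x_c)\{H_S(x_b)-H_S(x_c)\}.$$
Every term is nonnegative. Under Assumption 2, $Q(x)>0$ for nonconstant $x$: apply the assumption to two consecutive distinct values among the coordinates of $x$. Under Assumption 3, $Q(x)\ge\|x\|_L^2/\Gamma$.

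### A.1 Proof of Theorem 1

(i) Let $\Pi'$ be an observationally equivalent law satisfying Assumption 1, with functions $H'_S$ and $F'_a$. Fix $a$ and $y$, and put $t=F_a'(y)$.

For each $b$, the event that the $\Pi'$-rank of $\psi^b$ is at most $t$ has the form $\{(\psi^b,\xi^b)\in B_b\}$, where $B_b$ is a lower set for the lexicographic order. Up to a $\Pi'$-null set, we may take $B_a=\{\psi^a\le y\}$. Lower sets are nested. Hence, under $\Pi$, the same event coincides almost surely with $\{V^b\le v_b\}$, where $v_b$ is its $\Pi$-probability. In particular $v_a=F_a(y)$.

For $b\in S$, observational equivalence gives $H_S(v_b)=H'_S(t)$. So $Q(v)=0$, and $v$ is constant. Summing over $S$ shows that this constant is $t$. Thus $F_a(y)=F'_a(y)$.

(ii) There are an open interval $I$ and a split $\mathcal A=B\cup B^c$ into nonempty parts such that each design whose $H_S$ is nonconstant on $I$ lies in one part. At least one such design exists, and we may suppose that it lies in $B^c$.

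Let $\sigma$ be an increasing homeomorphism of $[0,1]$ with $\sigma(v)=v$ outside $I$ and $\sigma(v)>v$ on $I$. For all $b$, set $U_k^b=\sigma(V_k^b)$ if $S_k\subset B^c$, and $U_k^b=V_k^b$ otherwise. Define
$$\tilde\psi_k^b=F_b^{-1}(U_k^b)\quad(b\in B),\qquad\tilde\psi_k^b=F_b^{-1}(\sigma^{-1}(U_k^b))\quad(b\in B^c).$$
Each $F_b^{-1}$ is strictly increasing because $F_b$ is continuous. The new law therefore satisfies Assumption 1, by Proposition 1.

The observed risks are unchanged when $S_k$ lies in one part. They are also unchanged when $S_k$ meets both parts, since then $V_k^b\notin I$ almost surely. For $a\in B$, however, $\tilde\psi_k^a\ge\psi_k^a$, and the inequality is strict with positive probability. ∎

### A.2 Proof of Proposition 2

(i) If $m=\infty$, then $W=V$. Under (AB), $W_k^b$ is uniform and independent of $S_k$.

(ii) Given $(S_k,\psi_k)$, the $W_k^b$ are independent, and so are the $V_k^b$. It suffices to show that, given $\psi_k^b=x$, the variable $W_k^b$ converges in law to the uniform distribution on $I=[F_b(x-),F_b(x)]$.

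Conditionally, $Y_k^b\to x$ in probability. The unconditional distribution function of $Y_k^b$ converges to $F_b$ at continuity points. So every weak limit of the conditional law of $W_k^b$ is supported on $I$. This settles the case where $I$ is a point. Otherwise $\{\psi_k^b=x\}$ has probability $|I|$. As $W_k^b$ is uniform, its conditional density is at most $1/|I|$, which forces the limit to be uniform on $I$.

It follows that $H_S^b\to H_S$ pointwise. The convergence is uniform because these functions are 1-Lipschitz.

(iii) Let $R_S$ and $\tilde R_S$ be the distribution functions of $\psi_k^b$ and $(mY_k^b+\xi_k^b)/(m+1)$ given $S_k=S$. The function $\tilde R_S$ is linear between the points $j/(m+1)$ and agrees with $R_S$ at $0$ and $1$. For $1\le j\le m$,
$$\tilde R_S\big(j/(m+1)\big)=\mathbb E\,R_S(U_{(j)}),$$
where $U_{(j)}$ is the $j$-th smallest of $m$ independent uniform variables. It has mean $j/(m+1)$ and variance at most $1/\{4(m+2)\}$. Taylor's formula and the error bound for linear interpolation give
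$$\|\tilde R_S-R_S\|_\infty\le\frac\Lambda{8(m+2)}+\frac\Lambda{8(m+1)^2}\le\frac\Lambda{4m}.$$
The same bound holds for $\tilde F-F_b$, where $\tilde F=\sum_Sp_S\tilde R_S$. Now $H_S^b\circ\tilde F=p_S\tilde R_S$ and $H_S\circ F_b=p_SR_S$. The result follows because $H_S$ is $\Gamma p_S$-Lipschitz and $\tilde F$ maps onto $[0,1]$. ∎

### A.3 A balance lemma

Give each card of arm $(k,b)$ the rank $W_k^b$. Almost surely, different arms have different ranks and each stack is sorted by rank. For $x\in[0,1]^{\mathcal A}$, let $\mathcal C(x)$ be the set of cards $b\to c$ of rank at most $x_b$. Let $I_k(x)=(\mathbf 1\{W_k^b\le x_b\})_b$, and define
$$T(x)=\frac1K\sum_k\langle u_{S_k},I_k(x)\rangle,\qquad D(\varphi,x)=\frac1K\sum_k\langle J_{S_k}\varphi,I_k(x)\rangle .$$
By the construction of the cards, $T(x)$ is the mass of $\mathcal C(x)$, and
$$D(\varphi,x)=\frac1{KM}\sum_{(b\to c)\in\mathcal C(x)}(\varphi_b-\varphi_c).$$
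Let $G_a$ be the distribution function of $Y_k^a$, and let $\hat G_a(y)=\sum_j\omega_j\mathbf 1\{y_j^a\le y\}$. Since $\mathbb EY_k^a=\psi^{*a}$,
$$\hat\psi^a-\psi^{*a}=\int_0^1\{G_a(y)-\hat G_a(y)\}\,dy.\tag{4}$$

**Lemma 1.** *Almost surely, for every $a$ and $y$ there is $v\in[0,1]^{\mathcal A}$ with $v_a=G_a(y)$ such that:*

*(B1) $|T(v)-\hat G_a(y)|\le N/K$.*

*(B2) $|D(\varphi,v)|\le N\operatorname{osc}(\varphi)/K$ for every $\varphi$.*

*(B3) If $\ell\in[0,1]$ is not a coordinate of $v$, and $x=v\vee\ell$ or $x=v\wedge\ell$, then $D(x,x)\le|\{b:x_b\ne\ell\}|/K$.*

*Proof.* The sequence $y_j^a$ is nondecreasing, so the steps with $y_j^a\le y$ form an initial segment. Let $\mathcal R$ be the set of cards removed during these steps. Its mass is $\hat G_a(y)$. Since it is a union of cycles,
$$\sum_{(b\to c)\in\mathcal R}(\varphi_b-\varphi_c)=0\qquad\text{for every }\varphi.$$

In stack $a$, the set $\mathcal R$ contains exactly the cards of value at most $y$. These are the cards of rank at most $v_a:=G_a(y)$. For $b\ne a$, let $v_b$ be the rank of the last card of $\mathcal R$ in stack $b$, or $0$ if there is none. Then $\mathcal R\subset\mathcal C(v)$, and in each stack the difference lies within one arm. An arm has at most $M$ cards and mass at most $1/K$. This proves (B1) and (B2).

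For (B3), compare the sums of $x_b-x_c$ over $\mathcal C(x)$ and over $\mathcal R$. A stack with $x_b\ne\ell$ has $x_b=v_b$, and contributes at most $M$ to the difference. Consider a stack with $x_b=\ell$.

- If $x=v\vee\ell$, passing from $\mathcal R$ to $\mathcal C(x)$ only adds cards to this stack, and each has $x_b-x_c\le0$.
- If $x=v\wedge\ell$, it only deletes cards, and each has $x_b-x_c\ge0$.

In both cases the sum cannot increase. ∎

### A.4 Proof of Theorem 2

Constants here may depend on the network. For $b\in S$, let
$$\hat H_S^b(t)=\frac1K\sum_k\mathbf 1\{S_k=S,\ W_k^b\le t\},\qquad Z_S^b=\hat H_S^b-H_S,\qquad z=\frac1K+\max_{S,b}\|Z_S^b\|_\infty .$$
For $v$ as in Lemma 1, (B2) with $\varphi=v$ gives
$$Q(v)\le Cz\operatorname{osc}v.\tag{5}$$
Since $\sum_SH_S(t)=t$, the quantity $\sum_S|S|^{-1}\sum_{b\in S}H_S(v_b)$ lies between $\min v$ and $\max v$. It is within $Cz$ of $T(v)$. So (B1) gives
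$$|\hat G_a(y)-G_a(y)|\le\operatorname{osc}v+Cz.\tag{6}$$

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that
$$\mathbb P(\|\hat H_S^b-H_S^b\|_\infty>r)\le2e^{-2Kr^2}.$$
With Proposition 2, it gives $z\to0$ in probability. For each $\varepsilon>0$, the continuous function $Q$ is bounded away from zero on the compact set $\{\operatorname{osc}\ge\varepsilon\}$. By (5), $\operatorname{osc}v\to0$ in probability, uniformly in $a$ and $y$. We conclude by (6) and (4). ∎

### A.5 Proof of Theorem 3

Constants here depend only on $s$. For $B\subset\mathcal A$, put $\operatorname{vol}B=\sum_{b\in B}p^b$. Since $\operatorname{vol}\mathcal A\le s$, we have $N\le sK/K_{\min}\le sK$.

**Step 1: a local deviation bound.** Let $f_x=\langle J_{S_k}x,I_k(x)\rangle$, viewed as a function of one study. Its sample mean is $D(x,x)$, and
$$|f_x|\le s,\qquad\mathbb Ef_x^2\le s\|x\|_L^2.$$
Let $\mathcal X_n$ be the set of $x\in[0,1]^{\mathcal A}$ that are constant outside some set of $n$ treatments, and put $\beta_n=n\log K/K$. We claim that, with probability at least $1-1/(2K)$,
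$$|D(x,x)-\mathbb Ef_x|\le C\big(\|x\|_L\sqrt{\beta_n}+\beta_n\big)\qquad\text{for all }1\le n\le N,\ x\in\mathcal X_n.\tag{7}$$

Round each coordinate of $x$ down to a multiple of $K^{-2}$, obtaining $x'$. As $x$ ranges over $\mathcal X_n$, there are at most $N^n(K^2+1)^{n+1}\le K^{Cn}$ such vectors. Moreover,
$$|f_x-f_{x'}|\le sK^{-2}+g_{x'},\qquad g_{x'}=\sum_{b\in S_k}\mathbf 1\{x_b'<W_k^b\le x_b'+K^{-2}\}.$$
Here $0\le g_{x'}\le s$, and $\mathbb Eg_{x'}\le NK^{-2}\le s/K$ because the ranks are uniform.

By Bernstein's inequality, if $|f|\le s$, the sample mean of $f$ is within $\sqrt{2r\,\mathbb Ef^2/K}+2sr/K$ of $\mathbb Ef$ with probability at least $1-2e^{-r}$. Apply this to every $f_{x'}$ and $g_{x'}$ with $r=C'n\log K$, and take a union bound over $x'$ and $n$. For $C'$ large enough, the failure probability is at most $1/(2K)$. On the complementary event, (7) holds at each $x'$, and the sample mean of $g_{x'}$ is at most $C\beta_n$. Since $\|x-x'\|_L\le\sqrt sK^{-2}$, the claim follows.

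**Step 2: the energy of a truncation.** Work on the event (7), and let $v$ be as in Lemma 1. Let $x$ be as in (B3), with $B=\{b:x_b\ne\ell\}$ and $n=|B|\ge1$. We have $J_Sx=0$ unless $S$ meets $B$. The designs meeting $B$ have total probability at most $\operatorname{vol}B$. By Cauchy–Schwarz,
$$\mathbb Ef_x\ge Q(x)-\sqrt s\,\Delta\sum_{S\cap B\ne\emptyset}p_S|J_Sx|\ge\frac{\|x\|_L^2}\Gamma-\sqrt s\,\Delta\,\|x\|_L\sqrt{\operatorname{vol}B}.$$
Together with (B3) and (7), this gives
$$\|x\|_L^2/\Gamma\le C\|x\|_L\big(\sqrt{\beta_n}+\Delta\sqrt{\operatorname{vol}B}\big)+C\beta_n.$$
Also $\beta_n\le\operatorname{vol}(B)\log K/K_{\min}$. Put $\varepsilon^2=\log K/K_{\min}+\Delta^2$. Solving the quadratic inequality yields
$$\|(v-\ell)_+\|_L^2\le C_1\Gamma^2\varepsilon^2\operatorname{vol}\{v>\ell\},\qquad\|(\ell-v)_+\|_L^2\le C_1\Gamma^2\varepsilon^2\operatorname{vol}\{v<\ell\}.\tag{8}$$
These inequalities are trivial when the level set is empty. They extend to all $\ell\in[0,1]$ by one-sided limits.

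**Step 3: iteration over level sets.** Choose a median $\ell_0$, so that $\{v>\ell_0\}$ and $\{v<\ell_0\}$ each have volume at most $\frac12\operatorname{vol}\mathcal A$. For $\ell\ge\ell_0$, let $\varphi=(v-\ell)_+$. Cauchy–Schwarz on the support of $\varphi$ gives
$$\min_r\sum_bp^b(\varphi_b-r)^2=\sum_bp^b\varphi_b^2-\frac{(\sum_bp^b\varphi_b)^2}{\operatorname{vol}\mathcal A}\ge\frac12\sum_bp^b\varphi_b^2.$$
Set $\zeta^2=4C_1\Gamma^2\varepsilon^2/\gamma$. By (8) and the definition of $\gamma$,
$$\zeta^2\operatorname{vol}\{v>\ell+\zeta\}\le\sum_bp^b\varphi_b^2\le\frac{\zeta^2}2\operatorname{vol}\{v>\ell\}.$$
Each increase of the level by $\zeta$ therefore halves the volume. A nonempty set has volume at least $1/K$, so $\max v\le\ell_0+\zeta\lceil\log_2(sK)\rceil$. The same argument applies below the median. Hence
$$\operatorname{osc}v\le C\,\Gamma\varepsilon\gamma^{-1/2}\log K.$$

**Step 4: conclusion.** We have $|\mathbb ET(t\mathbf 1)-t|\le\Delta$. Apply Hoeffding's inequality at $t\in\{0,1/K,\dots,1\}$ and use the monotonicity of $T$. With probability at least $1-1/(2K)$,
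$$\sup_t|T(t\mathbf 1)-t|\le\Delta+C\sqrt{\log K/K}\le C\varepsilon.$$
The value $T(v)$ lies between $T((\min v)\mathbf 1)$ and $T((\max v)\mathbf 1)$. By (B1), simultaneously for all $a$ and $y$,
$$|\hat G_a(y)-G_a(y)|\le\operatorname{osc}v+C\varepsilon+N/K.$$
Finally $N/K\le s/K_{\min}\le s\varepsilon$, and (4) ends the proof. ∎

### A.6 Proof of Theorem 4

We use the notation of A.4. Constants may depend on $(p_S)$ and $\Gamma$. Since $L(t)\succeq L/\Gamma$, the functions $\varphi^a$ and $\lambda_S^a$ are continuous and bounded by such a constant.

**Linear expansion.** Let $v$ be as in Lemma 1, and put $t=v_a=G_a(y)$. Connectivity gives $(\operatorname{osc}v)^2\le CQ(v)$. So (5) gives $\operatorname{osc}v\le\delta$, where $\delta=Cz$. Let $\Omega\le1$ be a common modulus of continuity of the $\pi_S$, and let
$$\varrho=\delta\,\Omega(\delta)+\max_{S,b}\sup_{|x-x'|\le\delta}|Z_S^b(x)-Z_S^b(x')|.$$
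Then
$$\hat H_S^b(v_b)=\hat H_S^b(t)+\pi_S(t)(v_b-t)+O(\varrho).$$

Multiply by $\lambda_S^{ab}(t)$ and sum over $S$ and $b\in S$. The left side becomes $T(v)+D(\varphi^a(t),v)$, which equals $\hat G_a(y)+O(1/K)$ by Lemma 1. By (1), the terms containing $\pi_S(t)$ sum to $v_a-t=0$. Therefore, uniformly in $y$,
$$\hat G_a(y)=\frac1K\sum_k\langle\lambda^a_{S_k}(t),I_k(t\mathbf 1)\rangle+O(\varrho+1/K).\tag{9}$$

**The remainder.** The process $\sqrt K(\hat H_S^b-H_S^b)$ is distributed as a uniform empirical process composed with the 1-Lipschitz function $H_S^b$. By DKW and $\sqrt K\Delta\to0$, every moment of $\sqrt Kz$ is bounded. The oscillation of the uniform empirical process over intervals of vanishing length tends to zero in probability. Hence $\sqrt K\varrho\to0$ in probability, and also in $L^2$ because $\varrho\le Cz$. By (4) and (9),
$$\hat\psi^a-\psi^{*a}=\frac1K\sum_k\chi_k^{a,m}+o_{L^2}(K^{-1/2}),\tag{10}$$
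where $\chi_k^{a,m}$ is $\chi_k^a$ with $(G_a,W_k)$ in place of $(F_a,V_k)$. For $m=\infty$, the bounds on the remainder depend on $\Pi$ only through $(p_S)$, $\Gamma$ and $\Omega$.

**The limit.** The $\chi_k^{a,m}$ are uniformly bounded. By (1) and $\sum_SH_S(t)=t$, their mean is $O(\Delta)$. By Proposition 2(ii), the functions
$$(t,t')\mapsto\mathbb P(S_k=S,\ W_k^b\le t,\ W_k^c\le t')$$
converge uniformly to their continuous analogues for $V_k$. Also $G_a\to F_a$ almost everywhere. Dominated convergence gives $\operatorname{Cov}(\boldsymbol\chi_k^m)\to\operatorname{Cov}(\boldsymbol\chi_k)$, and the Lindeberg central limit theorem applies.

**The bootstrap.** In a resample, the copies of an arm share a rank. So (B1) and (B2) hold with their right sides multiplied by the largest multiplicity, which is $O_P(\log K)$.

Given the data, the resampled version of $\hat H_S^b$, centered at $\hat H_S^b$ and scaled by $\sqrt K$, is distributed as a uniform empirical process composed with $\hat H_S^b$. The increments of $\hat H_S^b$ over intervals of length $r$ are at most $r+2z$. Thus the resampled $z$ is $O_P(K^{-1/2})$ and the resampled $\varrho$ is $o_P(K^{-1/2})$.

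It follows that (10) holds for the resample with an $o_P(K^{-1/2})$ remainder. Subtract the two expansions and apply the Lindeberg theorem conditionally on the data. ∎

### A.7 Proof of (3) and Theorem 5

**The minimizer in (2).** Put $w=\sum_Sp_Su_S$, $\bar\varphi^a=L^+(e_a-w)$ and $\bar\lambda_S^a=u_S+J_S\bar\varphi^a$. This family is feasible. If $(\bar\lambda_S^a+\nu_S)$ is also feasible, then $\langle\nu_S,\mathbf 1\rangle=0$ and $\sum_Sp_S\nu_S=0$. Hence $\sum_Sp_S\langle\bar\lambda_S^a,\nu_S\rangle=0$, so $\bar\lambda^a$ is the minimizer, and
$$\rho_a=\sum_S\frac{p_S}{|S|}+\mathcal E(w),\qquad\mathcal E(w)=(e_a-w)^\top L^+(e_a-w)=\max_{x\ne0,\ x_a=0}\frac{\langle w,x\rangle^2}{\|x\|_L^2}.\tag{11}$$

The first inequality in (3) is Cauchy–Schwarz applied to $\sum_{S\ni a}p_S\bar\lambda_S^{aa}=1$. For the second, the definition of $\gamma$ and the bound $w_b\le p^b/2$ give
$$\mathcal E(w)\le\frac1\gamma\sum_b\frac{(e_a-w)_b^2}{p^b}\le\frac1\gamma\Big(\frac1{p^a}+\frac12\Big),$$
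and the first term of (11) is at most $1/2$. The third follows from (11) and the triangle inequality for the seminorm defined by $L^+$.

**Upper bound.** Taking absolute values of the coordinates of $x$ does not increase $\|x\|_L$. So the maximum in (11) may be restricted to $x\ge0$. The probability vector $w(t)=\sum_S\pi_S(t)u_S$ satisfies $w(t)\le\Gamma w$, and hence $\mathcal E(w(t))\le\Gamma^2\mathcal E(w)$. Since $L(t)^+\preceq\Gamma L^+$,
$$\sum_Sp_S|\lambda_S^a(t)|^2\le\Gamma\sum_S\pi_S(t)|\lambda_S^a(t)|^2\le\Gamma\Big\{\sum_S\frac{\pi_S(t)}{|S|}+\Gamma\,\mathcal E(w(t))\Big\}\le\Gamma^4\rho_a.$$
By the first identity in (1),
$$\operatorname{Var}\langle\lambda_{S_k}^a(t),I_k(t\mathbf 1)\rangle\le\mathbb E\big\langle\lambda_{S_k}^a(t),I_k(t\mathbf 1)-\tfrac12\mathbf 1\big\rangle^2\le\tfrac14s\,\Gamma^4\rho_a.$$
Minkowski's integral inequality gives the same bound for $\mathbb E(\chi_k^a)^2$. The $\chi_k^a$ are centered, and (10) holds uniformly on $\mathcal M$. This proves (i).

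**A least favorable family.** By symmetry, assume $\rho_a\ge\rho_b$. Let $\alpha_k^0$ be standard logistic and the $\eta_k^c$ standard normal, all independent of each other and of $S_k$. Let $f$ be the density of $\alpha_k^0+\eta_k^c$. Choose a constant $d^b$ with $f(d^b)\le f(0)/2$, and set $d^c=0$ for $c\ne b$.

For $c\in S$, write $\bar\lambda_S^{ac}=\bar\varphi_c^a+\kappa_S$, where $\kappa_S=1/|S|-\langle u_S,\bar\varphi^a\rangle$. Define $\Pi_\varepsilon$ by
$$\operatorname{logit}\psi_k^c=(\alpha_k^0+\varepsilon\kappa_{S_k})+(d^c+\varepsilon\bar\varphi_c^a)+\eta_k^c.$$
This law satisfies (CB), and $\Pi_0$ also satisfies (AB).

We check that $\Pi_\varepsilon\in\mathcal M_{\rm CB}$ for small $\varepsilon$. Let $\sigma=f'/f$ and $g=f'+f$. The logistic density $f_0$ satisfies $|f_0'|\le f_0$ and $(f_0'+f_0)(u)=2e^{-2u}(1+e^{-u})^{-3}$. Convolving with the normal density gives
$$|\sigma|\le1,\qquad f(u)\ge f(0)e^{-|u|},\qquad|g(u)|+|g'(u)|\le Ce^{-2u}.$$
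Hence $|\sigma'|=|g'-\sigma g|/f\le Cf$ on $[0,\infty)$, and on $\mathbb R$ by symmetry. Under $\Pi_\varepsilon$,
$$\pi_S(v)=\frac{p_Sf(u-\varepsilon\kappa_S)}{\sum_{S'}p_{S'}f(u-\varepsilon\kappa_{S'})},\qquad\text{where}\quad v=\int_{-\infty}^u\sum_{S'}p_{S'}f(r-\varepsilon\kappa_{S'})\,dr.$$
The bound on $\sigma$ gives $\pi_S/p_S=1+O(\varepsilon)$. The bound on $\sigma'$ gives $d\pi_S/du=O(\varepsilon f(u))$, and so $d\pi_S/dv=O(\varepsilon)$. Both estimates are uniform in $v$, as required.

**Lower bounds.** Given $(S_k,\alpha_k^0)$, the observed logits are independent normal variables of unit variance. Their mean vector moves by $\varepsilon\bar\lambda_{S_k}^a$. The Kullback–Leibler divergence between the samples under $\Pi_\varepsilon$ and $\Pi_0$ is therefore at most $K\varepsilon^2\rho_a/2$. Take $\varepsilon=(K\rho_a)^{-1/2}$. By Pinsker's inequality, their total variation distance is at most $1/2$.

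The function $x\mapsto\mathbb E\operatorname{expit}(x+\alpha_k^0+\eta_k^c)$ has derivative $f$. Using the constraints in (2) for $\bar\lambda^c$,
$$\frac{d\psi^{*c}}{d\varepsilon}\Big|_{\varepsilon=0}=f(d^c)\Big(\bar\varphi_c^a+\sum_Sp_S\kappa_S\Big)=f(d^c)\sum_Sp_S\langle\bar\lambda_S^c,\bar\lambda_S^a\rangle.$$
The derivative of $\theta$ is thus at least $f(0)\rho_a-f(d^b)\sqrt{\rho_a\rho_b}\ge f(0)\rho_a/2$. For large $K$, the values of $\theta$ under the two laws differ by at least
$$r_K=\tfrac14f(0)\sqrt{\rho_a/K}.$$

Any test between the two laws has error probabilities summing to at least $1/2$. So, under one of them, any estimator errs by at least $r_K/2$ with probability at least $1/4$. Its mean squared error is then at least $r_K^2/16$.

An interval with $95\%$ coverage under both laws contains both values of $\theta$ with $\Pi_0$-probability at least $1-0.05-0.05-0.5=0.4$. Its expected length under $\Pi_0$ is at least $0.4\,r_K$.

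Since $\rho_a\ge(\rho_a+\rho_b)/2$, parts (ii) and (iii) follow. ∎
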